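# Minimax Rates for Response-Based Connectedness: One Unknown Spillover Can Be as Hard as the Whole Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the connectedness measures of the network realized GARCH–Itô model can be estimated from daily log integrated volatilities. With $N$ assets (at least an absolute constant), $T$ days, and spectral radius at most $1-\delta$, the minimax error is of order $\min\{1,N/\sqrt{T\delta}\}$. The result assumes i.i.d. innovations with nondegenerate covariance and bounded kurtosis, bounded row sums, identifiable scalar dynamics, and nondegenerate off-diagonal response mass. Unpenalized least squares attains the rate without rank, sparsity, or conditioning restrictions. Under a mean-square expansion of the realized-volatility error, using $m$ noise-free intraday returns adds a term of order at most $N/(m\sqrt\delta)$.

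Two Gaussian examples show that network structure does not improve the worst case. In the first, every node has in- and out-degree at most two, variances grow with $N$, and only one edge weight is unknown. Total connectedness and the three directional measures of one node each require the full rate. In the second, the network has rank one and variances are bounded in $N$. The vector of net measures requires the full rate, and a single entry gains exactly a factor $\sqrt{\log N}$.

## 1 Introduction

This paper asks how many trading days are needed to learn which assets transmit volatility and which receive it. The setting is the network realized GARCH–Itô model of Song (2026), in which a signed, directed matrix $M$ governs the daily dynamics of log integrated volatility. Connectedness is a share of the absolute mass of the cumulative response matrix $(I-A)^{-1}M$, where $A$ is the transition matrix.

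Song obtains a $\sqrt T$ limit law for these shares after support selection and a fixed-rank refit. The limit is pointwise, and in growing dimension the required linear expansion is assumed. The supporting recovery theory requires $N^2(\log T)^2/T\to0$ and $N^2/m\to0$. Relaxing the second condition, allowing noisy prices, and obtaining unconditional inference for growing $N$ are listed there as open problems.

Earlier connectedness measures are based on variance decompositions (Diebold and Yilmaz, 2014), for which Krampe et al. (2023) develop inference in sparse high-dimensional autoregressions. Error bounds for sparse and low-rank plus sparse transition matrices are given by Basu and Michailidis (2015) and Basu et al. (2019). Their constants depend on extreme eigenvalues of the spectral density, which the spectral radius does not control in a directed network.

Work on system identification bounds the spectral-norm error of least squares for general stable matrices (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019; Jedra and Proutiere, 2020). Naeem et al. (2023) emphasize that non-normality can hide dependence on dimension. Such coefficient bounds do not settle our question, because $(I-A)^{-1}$ can be exponentially large in $N$ at a fixed spectral radius. We know of no published minimax rate for response-based connectedness.

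Our first result is a uniform upper bound. Under Assumptions 1 and 2, unpenalized least squares estimates all the shares with summed error of order
$$
\frac N{\sqrt\delta}\left(\frac1{\sqrt T}+\varepsilon\right),
$$
where $\delta$ is the stability margin. The proxy parameter $\varepsilon$ is of order $m^{-1}$ without microstructure noise and $m^{-1/2}$ with noise. For fixed $\delta$ and no noise, $N^2/T\to0$ and $N/m\to0$ therefore suffice. The proof rests on a trace identity showing that the directions amplified by the response are also well excited in the data.

Our second result shows that $N/\sqrt{T\delta}$ cannot be improved, even when the entire model is known except for one edge weight. We construct a network of degree two, with variances growing in $N$, in which this weight decides whether a given asset is a net transmitter or a net receiver. The two cases cannot be distinguished when $N\to\infty$ and $T\delta=o(N^2)$. A further example has rank one, a pervasive innovation factor, and variances bounded in $N$. For fixed $\delta$, it shows that the logarithms in Song's condition on $T$ are all that can be removed if the vector of net measures is to be estimated consistently in $\ell_1$.

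The lower bounds concern the daily recursion. They apply to any estimator based on the latent daily integrated volatilities, or on proxies whose conditional law given those volatilities is free of the network. They do not cover estimators that exploit a model for the within-day shape of volatility.

Section 2 states the model and assumptions. Section 3 gives the estimator and the upper bound. Section 4 presents the examples, and Section 5 concludes. All proofs are deferred to the appendices.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_{\mathrm{op},\infty}$ for the largest absolute row sum. The spectral radius is $\varrho(\cdot)$, the trace inner product is $\langle\cdot,\cdot\rangle$, and $e_k$ is a coordinate vector. Unless indexed, $c$ and $C$ denote positive constants that depend at most on the constant $\kappa$ below.

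## 2 Model Setup

Let $z_t\in\mathbb R^N$ collect the log integrated volatilities on day $t$. In Song's model, the conditional mean $q_t=\mathrm E(z_t\mid\mathcal F_{t-1})$ satisfies
$$
q_t=\omega+\gamma q_{t-1}+(\beta I+M)z_{t-1},\qquad \operatorname{diag}(M)=0.
$$
Put $u_t=z_t-q_t$, $a=\gamma+\beta$, and $A=aI+M$. We consider the stationary solution of the equivalent recursion
$$
z_t=\omega+Az_{t-1}+u_t-\gamma u_{t-1}. \tag{1}
$$
With $\Psi=(I-A)^{-1}$, the response matrix is
$$
\Phi=\Psi M=(1-a)\Psi-I. \tag{2}
$$
Let $D_{\rm all}=\|\Phi\|_1$ and $D_{\rm off}=\sum_{i\ne j}|\Phi_{ij}|$. The connectedness measures are
$$
C_i^{\rm to}=\frac{\sum_{j\ne i}|\Phi_{ji}|}{D_{\rm off}},\quad
C_i^{\rm from}=\frac{\sum_{j\ne i}|\Phi_{ij}|}{D_{\rm off}},\quad
C_i^{\rm net}=C_i^{\rm to}-C_i^{\rm from},\quad
C^{\rm total}=\frac{D_{\rm off}}{D_{\rm all}}.
$$

Fix $\kappa\ge3$. The margin $\delta\in(0,1/2]$ may depend on $N$ and $T$.

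**Assumption 1.**

(i) The $u_t$ are identically distributed, centered, $\mathcal F_t$-measurable, and independent of $\mathcal F_{t-1}$. Their covariance satisfies $\Sigma\succeq\kappa^{-1}I$ and $\max_i\Sigma_{ii}\le\kappa$. For every $v$, $\mathrm E(v^\top u_t)^4\le\kappa(v^\top\Sigma v)^2$.

(ii) $\varrho(A)\le1-\delta$, $\|M\|_{\mathrm{op},\infty}\le\kappa$, $|\gamma|\le1-\kappa^{-1}$, and $|\beta|\ge\kappa^{-1}$.

(iii) $N+D_{\rm all}\le\kappa D_{\rm off}$.

Part (i) permits pervasive factors, since $\|\Sigma\|_2$ may be of order $N$. The condition on $\beta$ identifies $\gamma$. Part (iii) keeps the denominator of the shares from degenerating. No upper bound is placed on $\Psi$ or on the variance of $z_t$.

We observe proxies $\widehat z_t=z_t+\zeta_t$ for $t=0,\dots,T$.

**Assumption 2.** The error $\zeta_t$ is $\mathcal F_t$-measurable and equals $\zeta_t^b+\zeta_t^c$, where $\mathrm E(\zeta^b_{i,t})^2\le\varepsilon^2$ for all $i,t$. Given a $\sigma$-field $\mathcal G$ with respect to which all the $u_t$ are measurable, the vectors $\zeta_t^c$ are independent across days and satisfy
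$$
\mathrm E\{\exp(v^\top\zeta_t^c)\mid\mathcal G\}\le\exp(\varepsilon\|v\|_2^2/2),\qquad v\in\mathbb R^N.
$$

This is Song's Assumption 6, with the bias and remainder bounded in mean square. It corresponds to $\varepsilon\asymp m^{-1}$ without noise and $\varepsilon\asymp m^{-1/2}$ with noise. Taking $\zeta_t^c=0$ covers any adapted proxy with coordinatewise root mean squared error at most $\varepsilon$. Latent observations correspond to $\varepsilon=0$.

Throughout, we write
$$
\eta=T^{-1/2}+\varepsilon,\qquad \nu=\frac N{\sqrt{T\delta}}.
$$

## 3 Estimation and Asymptotic Properties

### 3.1 Least squares

Let $(\widehat\gamma,\widehat\omega,\widehat A)$ minimize
$$
\sum_{t=1}^T\Big\|\sum_{s=1}^tg^{t-s}(\widehat z_s-\omega'-A'\widehat z_{s-1})\Big\|_2^2 \tag{3}
$$
over $|g|\le1-\kappa^{-1}$, $\omega'\in\mathbb R^N$, and $A'\in\mathbb R^{N\times N}$. This requires a linear regression for each $g$ and a scalar search. Set
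$$
\widehat a=N^{-1}\operatorname{tr}\widehat A,\qquad
\widehat M=\widehat A-\widehat aI,\qquad
\widehat\Phi=(I-\widehat A)^{-1}\widehat M.
$$
The diagonal of $\widehat M$ is retained. Estimated shares are computed from $\widehat\Phi$ and are set to zero if undefined. The loss is
$$
\mathcal L=|\widehat C^{\rm total}-C^{\rm total}|
+\sum_{i=1}^N\ \sum_{\star\in\{\mathrm{to},\mathrm{from},\mathrm{net}\}}|\widehat C_i^\star-C_i^\star|.
$$

### 3.2 A uniform error bound

Define the filtered design and its standardized version by
$$
x_t=\sum_{j\ge0}A^ju_{t-1-j},\qquad \Gamma=\operatorname{Var}(x_t),\qquad \xi_t=\Gamma^{-1/2}x_t.
$$
Then $\Gamma\succeq\Sigma$ and $z_t-\mu=x_{t+1}-\gamma x_t$, where $\mu=\mathrm Ez_t$.

**Lemma 1.** *Under Assumption 1, with $\lambda_1,\dots,\lambda_N$ the eigenvalues of $A$,*
$$
\operatorname{tr}(\Gamma^{-1}\Psi\Sigma\Psi^\top)=\sum_{i=1}^N\frac{1+\lambda_i}{1-\lambda_i}\le\frac{2N}\delta. \tag{4}
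$$
*Moreover, $\sum_{h\in\mathbb Z}|\mathrm E\,\xi_t^\top\xi_{t+h}|\le2N/\delta$ and $\operatorname{tr}(\Gamma^{-1}\Sigma)\le2N(1-a)$.*

Identity (4) is an elementary consequence of the Lyapunov equation. Related sums over poles appear in exact variance formulas for transfer-function estimates (Ninness and Hjalmarsson, 2004). Here it shows that the eigenvalues alone control $\Gamma^{-1/2}\Psi$, however large $\Psi$ is.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) For each $\alpha\in(0,1)$ there is a constant $C_{\kappa,\alpha}$ such that, for all $N,T,\delta,\varepsilon$ and all models satisfying the assumptions,*
$$
\mathbb P\{\mathcal L>C_{\kappa,\alpha}N\eta/\sqrt\delta\}\le\alpha.
$$

*(ii) Along any sequence of such models with $N\eta/\sqrt\delta\to0$,*
$$
\frac{\|\widehat\Phi-\Phi\|_1}{\|I+\Phi\|_1}=O_p\Big(\frac{N\eta}{\sqrt\delta}\Big),\qquad
\|\widehat M-M\|_F=O_p(N\eta).
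$$

Without noise, the squared network error is $O_p(N^2/T+N^2/m^2)$. When a low-rank component is present, the bound in Song's Theorem 3 is at least of order $N^2(\log T)^2/T+N^2/m$. The two sets of assumptions are not nested. Theorem 1 uses i.i.d. innovations and bounded row sums in place of high-level curvature, score, and first-stage conditions. It concerns the combined matrix $M$ and does not separate its low-rank and sparse parts.

## 4 Network Structure and Lower Bounds

In this section an estimator is any possibly randomized function of the latent values $z_0,\dots,z_T$. Both examples have Gaussian innovations and known parameters
$$
\omega=0,\qquad\gamma=0,\qquad\beta=1-\delta.
$$
The network is $M=\delta G$ with $G$ nilpotent. Hence $\varrho(A)=1-\delta$ and $\Phi=\sum_{j\ge1}G^j$. The constants $c$, $C$, and $N_0$ in Theorems 2 and 3 are absolute.

### 4.1 A single unknown edge

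Let $n=\lfloor N/3\rfloor$, $\ell=\lceil4\log_2N\rceil$, and $\Lambda=n(n+3)/2$. The weight of an edge $v\to w$ is the entry $G_{wv}$. For $s\in[1/2,3/2]$, define $G_s$ from three parts.

- **Ladder.** The nodes $d_1,\dots,d_n,f_1,\dots,f_n$ have edges $d_i\to d_{i+1}$, $d_i\to f_i$, and $f_{i+1}\to f_i$, all of weight $1$.
- **Amplifier.** The nodes $p,p',c_1,\dots,c_\ell$ have edges $p\to c_1$, $p'\to c_1$, and $c_i\to c_{i+1}$ of weight $2$. The edges $c_\ell\to p$ and $c_\ell\to p'$ have weights $1$ and $-1$.
- **Link.** The edge $f_1\to p$ has weight $s/\Lambda$.

All other nodes are isolated. Take $\Sigma=I$, and let $P_s$ be the law of $(z_0,\dots,z_T)$.

**Theorem 2.** *For $N\ge N_0$, these models satisfy Assumption 1, have a common support, and have in- and out-degrees at most two.*

*(i) Let $F$ be any one of $C_p^{\rm to}$, $C_p^{\rm from}$, $C_p^{\rm net}$, and $C^{\rm total}$. Every estimator $\widehat F$ satisfies*
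$$
\sup_{s\in[1/2,3/2]}P_s\{|\widehat F-F|\ge c\min(1,\nu)\}\ge\tfrac14.
$$

*(ii) As $N\to\infty$, $C_p^{\rm net}\to1/24$ at $s=1/2$ and $C_p^{\rm net}\to-1/32$ at $s=3/2$. If also $T\delta/N^2\to0$, the total variation distance between $P_{1/2}$ and $P_{3/2}$ tends to zero.*

The ladder has $\Lambda\asymp N^2$ paths ending at $f_1$, and no two paths from the same source have the same length. Their contributions to response mass add to $\Lambda$. Their shocks arrive with different delays, so the standard deviation at $f_1$ is at most $\sqrt{\Lambda/\delta}$. The link therefore carries much more response mass than statistical signal. The amplifier makes this mass a fixed share of the total.

The support is known and the functionals are smooth in $s$. The obstruction is thus different from the nonuniformity caused by model selection (Leeb and Pötscher, 2005). The variances in this example grow with $N$, which Song's Assumption 3 excludes. The next example avoids this feature.

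### 4.2 A rank-one network

Now call the first $n=2\lfloor N/4\rfloor$ assets senders and the others receivers. Let $\mathbf 1$ be the indicator vector of the receivers. Consider
$$
G=\mathbf 1b^\top,\qquad \Sigma=I+\mathbf 1\mathbf 1^\top,\qquad 1\le\|b\|_1\le3, \tag{5}
$$
where the unknown vector $b$ is supported on the senders. Rank one with no sparse component is also the specification used for inference in Song's application.

**Theorem 3.** *For $N\ge N_0$, the models (5) satisfy Assumption 1 and $\max_i\operatorname{Var}(z_{i,t})\le11/\delta$.*

*(i) Every estimator satisfies*
$$
\sup_bP_b\Big\{\sum_i|\widehat C_i^{\rm net}-C_i^{\rm net}|\ge c\min(1,\nu)\Big\}\ge\tfrac14.
$$
*This remains true if every sender weight is known to lie in $[1/(2n),3/(2n)]$.*

*(ii) Every estimator satisfies*
$$
\sup_bP_b\big\{|\widehat C_1^{\rm net}-C_1^{\rm net}|\ge c\min(1,\nu/\sqrt{\log N})\big\}\ge\tfrac14.
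$$

*(iii) Some estimator of $C_1^{\rm net}$ has error at most $C\min(1,\nu/\sqrt{\log N})$ with probability at least $0.95$, uniformly over (5).*

The logarithm comes from estimating the $\ell_1$ norm in the denominator. It is the effect found in Gaussian models by Lepski et al. (1999) and Cai and Low (2011).

### 4.3 Consequences for connectedness inference

**Corollary 1.** *Suppose $N\ge N_0$ and $z_0,\dots,z_T$ are observed. Over the class in Assumption 1, the minimax rate in probability for $\mathcal L$ is $\min(1,\nu)$. In particular, uniformly consistent estimation is possible if and only if $T\delta/N^2\to\infty$.*

*The intervals $\widehat C\pm C_{\kappa,\alpha}\nu$ cover all the measures simultaneously with probability at least $1-\alpha$. Any interval for one measure with uniform coverage at least $0.9$ has worst-case expected length at least $c\min(1,\nu)$.*

The corollary gives the optimal order of the length. It does not supply a calibrated constant for applications.

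## 5 Conclusion

Under Assumption 1, estimating response-based connectedness from daily volatilities takes on the order of $N^2/\delta$ days in the worst case. Least squares attains this order. Neither rank one nor a known support of degree two reduces it for the vector of shares. A $\sqrt T$ theory that is uniform in $N$ must therefore impose restrictions that exclude both examples.

Two questions remain open. We have not shown that the proxy term $N\varepsilon/\sqrt\delta$ is sharp. For a single share over all networks with bounded variances, our upper and lower bounds differ by $\sqrt{\log N}$.

## Appendix A. Proofs for Estimation Results

### A.1 Proof of Lemma 1

Substituting $A=I-\Psi^{-1}$ in $\Sigma=\Gamma-A\Gamma A^\top$ gives
$$
\Psi\Sigma\Psi^\top=\Psi\Gamma+\Gamma\Psi^\top-\Gamma.
$$
The trace in (4) is therefore $2\operatorname{tr}\Psi-N$, and $|1-\lambda_i|\ge\delta$ gives the bound. Next, $\mathrm E\,\xi_t^\top\xi_{t+h}=\operatorname{tr}A^{|h|}$ has modulus at most $N(1-\delta)^{|h|}$. Finally, since $\operatorname{tr}A=Na$,
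$$
\operatorname{tr}(\Gamma^{-1}\Sigma)=N-\|\Gamma^{-1/2}A\Gamma^{1/2}\|_F^2\le N(1-a^2)\le2N(1-a).\qquad\square
$$

### A.2 A second-moment bound

Let $w_t=(1,\xi_t^\top)^\top$, so that $\mathrm Ew_tw_t^\top=I$.

**Lemma 2.** *Let $s_t$ be either $v^\top w_t$ or $v_0^\top u_{t-j}+v_1^\top u_{t-j-1}$, with deterministic coefficients and $j\ge0$. Under Assumption 1, for any set $\mathcal I$ of at most $T$ days,*
$$
\mathrm E\Big\|\sum_{t\in\mathcal I}(w_ts_t-\mathrm Ew_ts_t)\Big\|_2^2\le C\frac{NT}\delta\,\mathrm Es_t^2.
$$

*Proof.* Terms involving the constant coordinate of $w_t$ are linear in $\sum_t\xi_t$ or are one-dependent sums. They obey the bound, since $\mathrm E\|\sum_t\xi_t\|_2^2\le2NT/\delta$ by Lemma 1. It remains to treat $\sum_t\xi_ts_t$ for centered $s_t$. Put $u_t^*=\Sigma^{-1/2}u_t$ and write
$$
\xi_t=\sum_j\Upsilon_ju^*_{t-j},\qquad s_t=\sum_j\phi_j^\top u^*_{t-j}.
$$
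Coordinate $i$ of $\sum_t\xi_ts_t$ is a quadratic form in the $u_t^*$. Its coefficient array $\mathcal B_i$ satisfies
$$
\sum_i\|\mathcal B_i\|_F^2=\sum_{t,t'\in\mathcal I}\mathrm E(\xi_t^\top\xi_{t'})\,\mathrm E(s_ts_{t'})\le\frac{2NT}\delta\mathrm Es_t^2.
$$
The part of this form involving two distinct dates is centered and has second moment at most $2\|\mathcal B_i\|_F^2$.

The parts involving a single date $\tau$ are independent across $\tau$. By the fourth-moment condition, the vector for date $\tau$ has $L^2$ norm at most $\sum_{t\in\mathcal I}\alpha_{t-\tau}$, where $\alpha_j=\sqrt\kappa\,\|\Upsilon_j\|_F\|\phi_j\|_2$. Their total variance is at most
$$
T\Big(\sum_j\alpha_j\Big)^2\le\kappa NT\,\mathrm Es_t^2,
$$
by Young's inequality and Cauchy–Schwarz. $\square$

### A.3 Proof of Theorem 1

It suffices to prove (ii), together with $\mathcal L=O_p(N\eta/\sqrt\delta)$, along every sequence with $N\eta/\sqrt\delta\to0$. Indeed, if (i) failed, there would be a sequence whose $j$th member has $\mathbb P(\mathcal L>jN\eta/\sqrt\delta)>\alpha$. Since $\mathcal L\le9$, this forces $N\eta/\sqrt\delta\to0$ and gives a contradiction.

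Along such a sequence $\nu\to0$, and eventually $N\varepsilon\le1$ and $N/T\le\eta$.

For random vectors $Z_1,\dots,Z_N$, write $Z_k\lhd r$ if
$$
\sum_k\pi_k\|Z_k\|_2^2=O_p(r^2)
$$
for every deterministic sequence of probability vectors $\pi$. This holds whenever $\max_k\mathrm E\|Z_k\|_2^2\le Cr^2$. It is preserved under multiplication by a common matrix of norm $O_p(1)$.

*Step 1: Regression form.* Let $W$, $U$, and $\widehat Z$ have rows $w_t^\top$, $u_t^\top$, and $\widehat z_t^\top$, $1\le t\le T$. Let $\mathsf L$ be the $T\times T$ lag matrix. Define $D$ and $R$ by their rows,
$$
D_t=(0,\zeta_{t-1}^\top\Gamma^{-1/2})-1_{\{t=1\}}\gamma w_0^\top,\qquad
R_t=(\zeta_t-A\zeta_{t-1})^\top-1_{\{t=1\}}\gamma u_0^\top.
$$
The matrix $X=(I-\gamma\mathsf L)W+D$ has rows $(1-\gamma,(\widehat z_{t-1}-\mu)^\top\Gamma^{-1/2})$. It is an invertible linear transform of the regressors $(1,\widehat z_{t-1}^\top)$. By (1),
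$$
\widehat Z=XB+(I-\gamma\mathsf L)U+R,\qquad B^\top=\big(\mu/(1-\gamma),\,A\Gamma^{1/2}\big).
$$

Put $F_g=(I-g\mathsf L)^{-1}=\sum_jg^j\mathsf L^j$. Its singular values lie in $[1/2,\kappa]$, and its derivative in $g$ has bounded norm. Define
$$
X_g=F_gX,\qquad H_g=U+F_gR,\qquad V_g=F_g\mathsf LU.
$$
Then $F_g\widehat Z=X_gB+H_g+(g-\gamma)V_g$. With
$$
S_g=X_g^\top X_g/T,\qquad \Theta_g=S_g^{-1}X_g^\top H_g/T,\qquad \Pi_g=X_g^\top V_g/T,
$$
the least-squares error is
$$
\widehat B-B=\Theta_{\widehat\gamma}+(\widehat\gamma-\gamma)S_{\widehat\gamma}^{-1}\Pi_{\widehat\gamma}. \tag{6}
$$

*Step 2: The design.* Let $\Delta=W^\top W/T-I$. For deterministic $J$, Lemma 2 gives
$$
\mathrm E\|\Delta J\|_F^2\le C\frac N{T\delta}\|J\|_F^2. \tag{7}
$$
In particular $\|\Delta\|_F=O_p(\nu)=o_p(1)$.

The matrix with rows $\zeta_t^b$ has Frobenius norm $O_p(\sqrt{NT}\varepsilon)=O_p(\sqrt{T\varepsilon})$. For the matrix with rows $\zeta_t^c$, each bilinear form in fixed unit vectors is sub-Gaussian with variance proxy $\varepsilon$. A union bound over $1/4$-nets bounds its spectral norm by $O_p(\sqrt{(T+N)\varepsilon})$. Also $\|w_0\|_2=O_p(\sqrt N)$ and $\|\Gamma^{-1/2}\|_2\le\sqrt\kappa$. Since $X_\gamma=W+F_\gamma D$, we obtain
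$$
\|D\|_2=O_p(\sqrt{T\eta}),\qquad \|S_\gamma-I-\Delta\|_2=O_p(\sqrt\eta). \tag{8}
$$
Thus, with probability tending to one and uniformly in $g$, the eigenvalues of $S_g$ lie in $[c,C]$ and $\|\partial_gS_g\|_2\le C$. As $Ue_k\lhd\sqrt T$, it follows that
$$
\sup_g\big(\|\Pi_ge_k\|_2+\|\partial_g\Pi_ge_k\|_2\big)\lhd1. \tag{9}
$$

*Step 3: The latent-data error.* Put $h_k=W^\top Ue_k/T$ and $\theta_k=(I+\Delta)^{-1}h_k$. The martingale property gives $\mathrm Eh_kh_k^\top=\Sigma_{kk}I/T$. Hence $\theta_k\lhd\sqrt{N/T}$.

Now use $\theta_k=h_k-\Delta\theta_k$, the bound (7), and $\sqrt{N/(T\delta)}\sqrt{N/T}=\nu/\sqrt T$. For a deterministic matrix $J$ and deterministic vectors $v_k$, Cauchy–Schwarz yields
$$
J^\top\theta_k\lhd\frac{\|J\|_F}{\sqrt T},\qquad
\frac1N\sum_kv_k^\top\theta_k=O_p(T^{-1/2})\Big(\frac1N\sum_k\|v_k\|_2^2\Big)^{1/2}. \tag{10}
$$

*Step 4: The feasible score.* We claim that
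$$
\sup_g\big(\|\Theta_ge_k\|_2+\|\partial_g\Theta_ge_k\|_2\big)\lhd\sqrt\eta,\qquad
\Theta_\gamma e_k-\theta_k\lhd\eta. \tag{11}
$$
Here and in Step 5, moment bounds are made uniform in $g$ by expanding each $F_g$ in powers of $\mathsf L$ and applying Minkowski's inequality. The coefficients decay geometrically, so the same bounds hold for derivatives in $g$.

Rows $t$ of $X$ and $D$ are $\mathcal F_{t-1}$-measurable. For every $j\ge0$, martingale orthogonality therefore gives
$$
\mathrm E\|(\mathsf L^jX)^\top Ue_k/T\|_2^2\le\frac{CN}T,\qquad
\mathrm E\|(\mathsf L^jD)^\top Ue_k/T\|_2^2\le\frac{C(NT\varepsilon+N)}{T^2}\le\frac CT.
$$
Thus $X_g^\top Ue_k/T\lhd\sqrt\eta$ uniformly in $g$, and $X_\gamma^\top Ue_k/T-h_k\lhd\eta$.

Split $R=R^b+R^c$, where $R^c$ contains exactly the terms in $\zeta^c$. The row sums of $A$ are bounded, so
$$
\mathrm E\|R^be_k\|_2^2\le CT\eta^2,\qquad
\mathrm E(R^ce_k\mid\mathcal G)=0,\qquad
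\operatorname{Var}(R^ce_k\mid\mathcal G)\preceq C\varepsilon I. \tag{12}
$$
The vector $X^\top F_g^\top F_gRe_k/T$ has three parts.

- The part containing $R^b$ is $\lhd\eta$, because $\|X\|_2=O_p(\sqrt T)$.
- The part containing $D$ and $R^c$ is $\lhd\sqrt{\eta\varepsilon}\le\eta$, by (8) and (12).
- The part containing $W$ and $R^c$ has second moment at most $CN\varepsilon/T\le C/T$, by conditioning on $\mathcal G$.

These bounds and Step 2 prove the first claim in (11). The second follows from them and from $\{S_\gamma^{-1}-(I+\Delta)^{-1}\}h_k\lhd\sqrt\eta\sqrt{N/T}\le\eta$.

*Step 5: The persistence parameter.* Let $P_g$ project onto the column space of $X_g$. The profile criterion, divided by $NT$, is
$$
Q(g)=Q_0(g)+2(g-\gamma)Q_1(g)+(g-\gamma)^2Q_2(g),
$$
where
$$
Q_0=\frac{\|H_g\|_F^2}{NT}-\frac{\langle\Theta_g,S_g\Theta_g\rangle}N,\qquad
Q_1=\frac{\langle H_g,V_g\rangle}{NT}-\frac{\langle\Theta_g,\Pi_g\rangle}N,\qquad
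Q_2=\frac{\|(I-P_g)V_g\|_F^2}{NT}.
$$

By (12), $\mathrm E|\langle\mathsf L^iU,\mathsf L^jR\rangle|\le CNT\eta$ for all $i,j\ge0$, and $\mathrm E\|R\|_F^2\le CNT\eta$. With (11), this gives
$$
\sup_g|\partial_gQ_0|=O_p(\eta).
$$

Since also $\mathrm E|\langle U,\mathsf L^{j+1}U\rangle|\le CN\sqrt T$, the first term of $Q_1$ is $O_p(\eta)$ uniformly in $g$. The second term has derivative uniformly $O_p(\sqrt\eta)$, by (9) and (11). To bound its value at $\gamma$, put $v_k=\mathrm E(W^\top V_\gamma e_k)/T$. Bessel's inequality gives $\|v_k\|_2\le C$. Lemma 2 and (8) give
$$
\Pi_\gamma e_k-v_k\lhd\sqrt{N/(T\delta)}+\sqrt\eta.
$$
Using (9)–(11),
$$
\frac{\langle\Theta_\gamma,\Pi_\gamma\rangle}N
=\frac1N\sum_kv_k^\top\theta_k+O_p\Big(\sqrt{\tfrac NT}\Big\{\sqrt{\tfrac N{T\delta}}+\sqrt\eta\Big\}+\eta\Big)=O_p(\eta).
$$
Hence $|Q_1(g)|\le O_p(\eta)+|g-\gamma|\,o_p(1)$ uniformly in $g$.

To bound $Q_2$ from below, note that
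$$
\|(I-P_g)V_g\|_F=\min_{B'}\|F_g(\mathsf LU-XB')\|_F\ge\tfrac12\|(I-P_0)\mathsf LU\|_F.
$$
Let $K=\beta I+M$, and let $Y$ have rows $y_t^\top$, where
$$
y_t=K^\top\Sigma^{-1}u_{t-1}-\Sigma^{-1}u_{t-2}.
$$
Since $z_{t-1}-\mu=u_{t-1}+Kx_{t-1}$ and $\|K\|_F^2\le CN$,
$$
\mathrm E\{(w_t-\gamma w_{t-1})y_t^\top\}=0,\qquad
\mathrm E\,u_{t-1}^\top y_t=N\beta,\qquad
\mathrm E\|y_t\|_2^4\le CN^2.
$$
Lemma 2 and the proxy bounds in Step 2 give $\|X^\top Y\|_F=o_p(T\sqrt N)$. Thus $\|P_0Y\|_F=o_p(\sqrt{NT})$. Chebyshev's inequality for one-dependent sums gives $\langle\mathsf LU,Y\rangle=NT\{\beta+o_p(1)\}$. Therefore
$$
\|(I-P_0)\mathsf LU\|_F\,\|Y\|_F\ge|\langle\mathsf LU,Y\rangle|-\|U\|_F\|P_0Y\|_F\ge NT\{\kappa^{-1}-o_p(1)\}.
$$
As $\|Y\|_F=O_p(\sqrt{NT})$, we have $\sup_g1/Q_2(g)=O_p(1)$.

With $d=|\widehat\gamma-\gamma|$, the inequality $Q(\widehat\gamma)\le Q(\gamma)$ now implies
$$
d^2Q_2(\widehat\gamma)\le d\,O_p(\eta)+d^2o_p(1).
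$$
Hence $d=O_p(\eta)$. By (6), (9), and (11),
$$
(\widehat B-B)e_k-\theta_k\lhd\eta. \tag{13}
$$
Both statements in (10) therefore hold with $(\widehat B-B)e_k$ in place of $\theta_k$ and $\eta$ in place of $T^{-1/2}$.

*Step 6: The response matrix.* Let $J_0$ be $\Gamma^{-1/2}$ with a zero row placed on top. Then $\widehat A-A=(\widehat B-B)^\top J_0$, and Lemma 1 gives
$$
\|J_0\|_F^2\le2\kappa N(1-a),\qquad\|J_0\Psi\|_F^2\le2\kappa N/\delta.
$$
Taking $J=J_0$ in (10) and (13) gives $\|\widehat M-M\|_F\le\|\widehat A-A\|_F=O_p(N\eta)$. Next take $v_k=J_0e_k$. Since $|a|\le\varrho(A)\le1-\delta$,
$$
\frac{|\widehat a-a|}{1-a}=O_p\Big(\frac\eta{\sqrt{1-a}}\Big)=O_p\Big(\frac\eta{\sqrt\delta}\Big). \tag{14}
$$

Put $\mathcal E=(\widehat A-A)\Psi$. Taking $J=J_0\Psi$ gives $\mathcal E^\top e_k\lhd\eta\sqrt{N/\delta}$. In particular $\|\mathcal E\|_F=o_p(1)$. Since $I-\widehat A=(I-\mathcal E)(I-A)$, on the event $\|\mathcal E\|_2\le1/2$ the matrix $\widehat\Psi=(I-\widehat A)^{-1}$ exists and
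$$
\widehat\Psi-\Psi=\Psi\mathcal E(I-\mathcal E)^{-1}.
$$
Choose the probability weights $\pi_k=\|\Psi e_k\|_1/\|\Psi\|_1$. Then
$$
\frac{\|\widehat\Psi-\Psi\|_1}{\|\Psi\|_1}
\le\sum_k\pi_k\|e_k^\top\mathcal E(I-\mathcal E)^{-1}\|_1
\le2\sqrt N\sum_k\pi_k\|\mathcal E^\top e_k\|_2
=O_p\Big(\frac{N\eta}{\sqrt\delta}\Big).
$$
Together with (2) and (14), this proves (ii).

For nonzero vectors $x$ and $y$,
$$
\Big\|\frac y{\|y\|_1}-\frac x{\|x\|_1}\Big\|_1\le\frac{2\|y-x\|_1}{\|x\|_1}.
$$
Applying this to the off-diagonal entries, and then to all entries, gives $\mathcal L\le10\|\widehat\Phi-\Phi\|_1/D_{\rm off}$. Finally, $\|I+\Phi\|_1\le\kappa D_{\rm off}$ by Assumption 1(iii). $\square$

## Appendix B. Proofs for Network Results

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the fact that the two error probabilities of any test sum to at least $1-\mathrm{TV}$. The reductions to testing are those of Le Cam and Assouad (Tsybakov, 2009, Chapter 2).

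### B.1 Proof of Theorem 2

*Step 1: Paths.* From $d_k$ to $f_1$ there is one path through each rung $i\ge k$, of length $2i-k$. From $f_k$ there is one path, of length $k-1$. Let $n_v$ count the paths from a ladder node $v$ to $f_1$, including the empty path. Then
$$
(G_s^j)_{f_1v}\in\{0,1\},\qquad n_v\le n,\qquad\sum_vn_v=\Lambda. \tag{15}
$$
Every ladder node leads to $f_1$, so the ladder contains at most $2n\Lambda=O(N^3)$ paths in all.

*Step 2: Responses.* We have $G_se_{c_\ell}=e_p-e_{p'}$ and $G_s(e_p-e_{p'})=0$. The ladder is acyclic, so $G_s$ is nilpotent. With $L=2^\ell\ge N^4$,
$$
\Phi e_p=\Phi e_{p'}=\sum_{j=1}^\ell2^je_{c_j}+L(e_p-e_{p'}),\qquad
\Phi e_{c_i}=\sum_{j=1}^{\ell-i}2^je_{c_{i+j}}+2^{\ell-i}(e_p-e_{p'}).
$$
For a ladder node $v$, the amplifier part of $\Phi e_v$ is $(sn_v/\Lambda)(e_p+\Phi e_p)$.

The off-diagonal mass is therefore $3L-2$ in column $p$ and $2L-1+s(L+1)$ in row $p$. Also
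$$
D_{\rm all}=12L+s(4L-1)+O(N^3),\qquad D_{\rm off}=D_{\rm all}-2L,
$$
with a remainder that does not depend on $s$. Since $\|M\|_{\mathrm{op},\infty}\le4\delta\le2$, Assumption 1 holds for large $N$.

Each measure is a ratio of affine functions of $s$ whose coefficients, divided by $L$, converge. Hence, uniformly on $[1/2,3/2]$ and together with first derivatives,
$$
C_p^{\rm to}\to\frac3{10+4s},\quad
C_p^{\rm from}\to\frac{2+s}{10+4s},\quad
C_p^{\rm net}\to\frac{1-s}{10+4s},\quad
C^{\rm total}\to\frac{10+4s}{12+4s}. \tag{16}
$$
All four limits have derivatives bounded away from zero on this interval.

*Step 3: The signal on the link.* Write $\chi_t=z_{f_1,t}=\sum_v\sum_{j\ge0}(A^j)_{f_1v}u_{v,t-j}$. By (15),
$$
(A^j)_{f_1v}=\sum_i\binom ji\delta^i(1-\delta)^{j-i}(G_s^i)_{f_1v}\in[0,1],\qquad
\sum_j(A^j)_{f_1v}=\frac{n_v}\delta.
$$
Thus $\mathrm E\chi_t^2\le\Lambda/\delta$. For any deterministic sequence with $\sum_jo_j^2=1$, Young's inequality gives
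$$
\mathrm E\Big(\sum_{j\ge0}o_j\chi_{-j-1}\Big)^2\le\sum_v\Big(\frac{n_v}\delta\Big)^2\le\frac{n\Lambda}{\delta^2}. \tag{17}
$$

*Step 4: Information.* Reveal all innovations, at all dates, except those of node $p$. Their law is free of $s$, and they determine $\chi$. Given these innovations, the variables
$$
\iota_t=u_{p,t}+(\delta s/\Lambda)\chi_{t-1}
$$
are independent normal variables with unit variance.

Let $A_*$ be the amplifier block of $A$, which is free of $s$. The observations are a fixed function of the revealed innovations, of $\iota_1,\dots,\iota_T$, and of the vector $\sum_{j\ge0}A_*^je_p\,\iota_{-j}$. This vector accounts for the stationary initial state and has $\ell+2$ coordinates. After orthonormalizing its coefficient sequences, it is equivalent to at most $\ell+2$ conditionally independent variables $\sum_jo_j\iota_{-j}$ with $\sum_jo_j^2=1$.

Data processing, the Gaussian divergence formula, and Step 3 give
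$$
\mathrm{KL}(P_s,P_{s'})
\le\frac{\delta^2(s-s')^2}{2\Lambda^2}\Big\{\frac{T\Lambda}\delta+\frac{(\ell+2)n\Lambda}{\delta^2}\Big\}
\le(s-s')^2\Big\{\frac9{\nu^2}+\frac{3(\ell+2)}N\Big\},
$$
where we used $\Lambda\ge N^2/18$ and $n+3\ge N/3$. Together with (16), this proves (ii).

For (i), take $s=1$ and $s'=1+\min(1,\nu)/10$. For large $N$ the divergence is at most $1/10$, so $\mathrm{TV}<1/4$. By (16), the two values of $F$ differ by at least a constant multiple of $\min(1,\nu)$. The two-point testing bound completes the proof. $\square$

### B.2 Proof of Theorem 3

Here $G^2=0$, so $\Phi=\mathbf 1b^\top$ and $D_{\rm off}=D_{\rm all}=(N-n)\|b\|_1\ge N/2$. Also $\|M\|_{\mathrm{op},\infty}\le3/2$, and Assumption 1 follows. For each sender,
$$
C_i^{\rm net}=|b_i|/\|b\|_1.
$$
The senders are independent autoregressions with variance $(1-\beta^2)^{-1}\le1/\delta$. Each receiver has variance at most $(2+\|b\|_2^2)/\delta\le11/\delta$.

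*Step 1: Reduction to regression.* Reveal the complete sender paths, whose law is free of $b$. Let $\bar z_t$ be the average of the receivers. Deviations from this average are independent of the average and of the senders, and their law is free of $b$.

Set $Y_0=(1-\beta^2)^{1/2}\bar z_0$ and $Y_t=\bar z_t-\beta\bar z_{t-1}$ for $1\le t\le T$. Conditionally on the senders,
$$
Y\sim\mathcal N(Xb,\sigma_0^2I),\qquad\sigma_0^2=1+(N-n)^{-1},
$$
where
$$
X_{ti}=\delta z_{i,t-1}\quad(t\ge1),\qquad
X_{0i}=(1-\beta^2)^{1/2}\delta\sum_{j\ge0}\beta^jz_{i,-j-1}.
$$
The columns $X_i$ are independent centered Gaussian vectors, and $\operatorname{Var}(X_{0i})\le1$. The covariance of the other $T$ entries of a column has trace $T\delta/(2-\delta)$ and spectral norm at most $\delta^2/(1-\beta)^2=1$. Thus
$$
\mathrm E\|X_i\|_2^2\le\mathcal J:=T\delta+1,\qquad\|\operatorname{Var}(X_i)\|_2\le2. \tag{18}
$$

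*Step 2: Part (i).* Let $h=\min\{1/2,n/(6\sqrt{\mathcal J})\}$. For independent uniform signs $\varsigma_1,\dots,\varsigma_{n/2}$, put
$$
b_{2j-1}=(1+h\varsigma_j)/n,\qquad b_{2j}=(1-h\varsigma_j)/n.
$$
Then $\|b\|_1=1$. By (18), flipping one sign gives divergence at most $4h^2\mathcal J/n^2\le1/9$, and hence total variation below $1/4$.

Estimate $\varsigma_j$ by the sign of $\widehat C_{2j-1}^{\rm net}-\widehat C_{2j}^{\rm net}$. The expected fraction of wrong signs is at least $3/8$. That fraction is therefore at least $1/6$ with probability at least $1/4$. Each wrong sign contributes at least $2h/n$ to the loss, so on this event the loss is at least $h/6$. Since $h\ge c\min(1,\nu)$, part (i) follows.

*Step 3: Part (ii).* We use the two-prior method of Lepski et al. (1999) and Cai and Low (2011), matching low frequencies in place of moments.

Let $f$ have Fourier transform $\widehat f$ that is smooth, even, nonpositive, not identically zero, and supported in $1\le|\lambda|\le2$. Then $f$ is a real Schwartz function with integral zero. Scale it so that its positive and negative parts $f_+$ and $f_-$ are probability densities. Put $m_\pm=\int|x|f_\pm(x)\,dx$. From $|x|=\pi^{-1}\int(1-\cos\lambda x)\lambda^{-2}d\lambda$,
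$$
m_+-m_-=-\pi^{-1}\int\widehat f(\lambda)\lambda^{-2}\,d\lambda>0.
$$
Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Cauchy–Schwarz with weight $1+x^2$, followed by Plancherel's identity, gives
$$
\int|f*\varphi_\sigma|\le C(1+\sigma^2)e^{-\sigma^2/2}. \tag{19}
$$

Under the two priors, set $b_1=1$ and $b_i=\tau\vartheta_i$ for $2\le i\le n$. The $\vartheta_i$ are i.i.d. with density $f_+$ or $f_-$, and
$$
\tau=\min\Big\{\frac1{nm_+},\frac1{4\sqrt{\mathcal J\log n}}\Big\}.
$$
By (18) and Gaussian concentration, $\max_i\|X_i\|_2\le\sqrt{\mathcal J}+3\sqrt{\log n}$ with probability at least $1-n^{-5/4}$. On this event, for large $n$,
$$
\sigma_i:=\frac{\sigma_0}{\tau\|X_i\|_2}\ge2\sqrt{\log n}\quad\text{for every }i.
$$
Given $X$ and the other coefficients, a sufficient statistic for $\vartheta_i$ has law $\mathcal N(\vartheta_i,\sigma_i^2)$. By (19), changing the prior of this coordinate from $f_+$ to $f_-$ changes the conditional law of the data by $O(n^{-2}\log n)$ in total variation. Changing the coordinates one at a time shows that the two mixtures are at distance $o(1)$, uniformly in $T$ and $\delta$.

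By the law of large numbers, under the respective priors,
$$
1/C_1^{\rm net}=\|b\|_1=1+(n-1)\tau\{m_\pm+o_p(1)\}.
$$
Both priors thus satisfy (5) with probability tending to one. They place $C_1^{\rm net}$, with probability tending to one, in two intervals separated by at least $cn\tau$. Since $n\tau\ge c\min(1,\nu/\sqrt{\log N})$, the testing bound proves (ii).

*Step 4: Part (iii).* The claim is trivial if $\nu>\sqrt{\log N}$, so assume $T\delta\ge N^2/\log N$. Discard row zero of $X$ and $Y$. For each unit vector $v$, the covariance of $Xv$ has trace $T\delta/(2-\delta)$ and norm at most one. Bernstein's inequality for Gaussian quadratic forms and a $1/4$-net give $X^\top X\succeq(T\delta/4)I$, except with probability at most $2\cdot9^ne^{-cT\delta}=o(1)$.

On this event, add conditionally independent Gaussian noise to the least-squares estimate to obtain
$$
\widetilde b\sim\mathcal N\big(b,\,8(T\delta)^{-1}I_n\big).
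$$
Cai and Low (2011) show that, from one observation of $\mathcal N(\vartheta,I_n)$, the quantity $n^{-1}\|\vartheta\|_1$ can be estimated with mean squared error at most $C/\log n$, uniformly over $\vartheta\in\mathbb R^n$. After rescaling and truncation to $[1,3]$, this estimates $\|b\|_1$ with root mean squared error at most $C\nu/\sqrt{\log N}$. Dividing $|\widetilde b_1|$ by this estimate and applying Chebyshev's inequality proves (iii). $\square$

### B.3 Proof of Corollary 1

The upper bound and the coverage statement follow from Theorem 1(i) with $\varepsilon=0$ and from $\mathcal L\le9$. The lower bound is Theorem 2(i), with the nodes relabeled if necessary.

For the length statement, apply Theorem 2(i) to the midpoint of the interval. At some model, the midpoint errs by at least $c\min(1,\nu)$ with probability at least $1/5$. Coverage is at least $0.9$, so the length is at least $2c\min(1,\nu)$ with probability at least $0.1$. $\square$

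## References

Basu, S., Li, X., and Michailidis, G. (2019). Low rank and structured modeling of high-dimensional vector autoregressions. *IEEE Transactions on Signal Processing*, 67.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Diebold, F. X. and Yilmaz, K. (2014). On the network topology of variance decompositions: Measuring the connectedness of financial firms. *Journal of Econometrics*, 182.

Jedra, Y. and Proutiere, A. (2020). Finite-time identification of stable linear systems: Optimality of the least-squares estimator. arXiv:2003.07937.

Krampe, J., Paparoditis, E., and Trenkler, C. (2023). Structural inference in sparse high-dimensional vector autoregressions. *Journal of Econometrics*, 234.

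Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory*, 21.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Naeem, M. A., Khazraei, A., and Pajic, M. (2023). From spectral theorem to statistical independence with application to system identification. arXiv:2310.10523.

Ninness, B. and Hjalmarsson, H. (2004). Variance error quantifications that are exact for finite-model order. *IEEE Transactions on Automatic Control*, 49.

Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *International Conference on Machine Learning*.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Conference on Learning Theory*.

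Song, X. (2026). Network realized GARCH–Itô models: Volatility spillovers with high-frequency identification. arXiv:2609.29515.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
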